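\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nn}{\mathcal{N}}

\title{The Weak Stochastic Maximum Principle Characterizes Optimality for Elliptic Regime-Switching Diffusions with Strongly Convex Volatility Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak stochastic maximum principle of Li and Zheng is sufficient for optimality when the Hamiltonian is jointly concave in the state and the control and the terminal cost is convex. We remove both hypotheses for a class of uniformly elliptic regime-switching problems with controlled diffusion, in any dimension and on any finite horizon. The data are bounded and regular, and the control has two compactly constrained components which enter additively. The first acts only on the drift and the cost. The second also acts on the diffusion, and the Bellman Hamiltonian is assumed to be strongly convex in it. We prove that an adapted control is globally optimal if and only if its first component maximizes the Hamiltonian and its second component is Clarke stationary. If the Hamiltonian is concave in the first component and that component ranges over a convex set, this is exactly the condition of Li and Zheng. A two-dimensional example shows that strong convexity cannot be relaxed to uniform convexity of any power greater than two.
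\end{abstract}

\section{Introduction}

The stochastic maximum principle (SMP) goes back to Kushner \cite{Kushner} and Bismut \cite{Bismut}. Peng \cite{Peng} treated controlled diffusion coefficients by means of a second adjoint equation, and Zhou \cite{Zhou} proved that Peng's condition is sufficient under concavity. Donnelly \cite{Donnelly} gave a sufficient SMP with Markovian regime switching. For the same model Li and Zheng \cite{LZ} replaced the maximum condition by the inclusion
\begin{equation}\label{weakintro}
0\in\partial_u(-H)+N_U(\bar u),
\end{equation}
which involves only the first adjoint process. Their main result is that \eqref{weakintro} is necessary, and that it is sufficient if $H$ is concave in $(x,u)$ and the terminal cost is convex.

For differentiable data, first order necessary conditions are now available with nonconvex control sets \cite{FZZ}. Later sufficient conditions, such as those of \cite{DLLZ,MT}, still ask for concavity in the state. The principle without concavity in \cite{MP} describes critical points of the cost rather than minimizers.

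One known way to avoid concavity is to prove that the Hamiltonian forward-backward system has a unique solution. With nondegenerate noise this can be done by the four step scheme of Ma, Protter and Yong \cite{MPY} or by the theorem of Delarue \cite{Delarue}, and these are the results closest to ours. For systems they require coefficients that are Lipschitz in the adjoint variables $(p,q)$ and a forward diffusion coefficient that does not depend on $q$. A bang-bang control violates the first requirement, and a controlled diffusion violates the second. For diffusion control, Wang and Zhang \cite{WZ} study forward-backward equations in weak formulation with a scalar backward component. Cheridito, Soner, Touzi and Victoir \cite{CSTV} prove uniqueness for a second order backward equation, whose unknowns include the value process, within a restricted class of integrands. Domingo-Enrich and Han \cite{DH} pass from stationarity to the Bellman equation for feedback controls whose cost function is smooth.

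Our main contribution is an equivalence between the first order adjoint condition and global optimality for multidimensional problems with \emph{controlled diffusion}. We write the control as $u=(v,w)$, where only $w$ enters the diffusion coefficient. We assume uniform ellipticity, bounded regular data that split additively in $v$ and $w$, compact control sets, and strong convexity of the Bellman Hamiltonian in $w$. The last assumption holds, for instance, if the drift and the covariance matrix are affine in $w$ and the running cost is strongly convex in $w$.

The result improves the sufficient SMP of \cite{LZ} in three ways. No convexity or concavity in the state is imposed on any of the data. The Hamiltonian $H$ need not be concave in $w$, although only stationarity in $w$ is required. The constraint set of $v$ may be any compact set. The second adjoint equation remains absent, and the candidate control may be any previsible process. The price is the list of assumptions above. In particular, our theorem does not contain the sufficient SMP of \cite{LZ}, which allows degenerate noise and unbounded data. We show that ellipticity cannot be dropped and that the exponent two in the strong convexity is sharp.

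As in \cite{MPY}, the proof compares the adjoint process with the gradient of the value function. The drift of their difference is not Lipschitz in the difference, so Gronwall's inequality does not apply. We estimate that drift on average, by a multiscale inequality for convex functions (Lemma \ref{multi}), and finish with an iteration of Osgood type. The ingredients borrowed from elsewhere are the Bismut--Elworthy--Li formula \cite{EL}, Krylov's estimate \cite{Kr80}, and the use of maximal functions for Sobolev coefficients \cite{CDL,XZ}. The idea of exploiting cancellation over dyadic time scales is familiar from regularization by noise \cite{Davie,Le}.

Section 2 describes the model and Section 3 states the theorems. Section 4 contains examples and the proof of sharpness. Section 5 collects the estimates, Section 6 proves the equivalence, and Section 7 concludes. The regularity of the value function is established in the Appendix.

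\section{Problem Formulation}

We use the model of \cite{Donnelly,LZ}. Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ and let $\alpha$ be an independent Markov chain on a finite set $I$ with generator $(q_{ij})$. Let $\{\mathcal F_t\}$ be the completed filtration generated by $W$ and $\alpha$. For $i\ne j$, let $Q_{ij}$ be the compensated number of jumps from $i$ to $j$. We write $A:B=\operatorname{tr}(A^\top B)$.

An admissible control is a previsible process $u=(v,w)$ with values in $U=U_1\times U_2$. The state takes values in $\R^n$ and solves
\begin{equation}\label{state}
dx(t)=b(t,x(t),u(t),\alpha(t-))\,dt+\sigma(t,x(t),w(t),\alpha(t-))\,dW(t),
\end{equation}
with $x(0)=x_0$ and $\alpha(0)=i_0$.

\medskip
\noindent\textbf{Problem (S)} Among all admissible controls, minimize
\[
J(u)=E\Big[\int_0^Tf(t,x(t),u(t),\alpha(t))\,dt+h(x(T),\alpha(T))\Big].
\]

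Our first two assumptions are the following.
\begin{enumerate}
\item[\textbf{(A1)}] The sets $U_1\subset\R^{k_1}$ and $U_2\subset\R^{k_2}$ are nonempty and compact, $U_2$ is convex, and
\[
b=b^1(t,x,v,i)+b^2(t,x,w,i),\qquad f=f^1(t,x,v,i)+f^2(t,x,w,i).
\]
The functions $b^1,b^2,\sigma,f^1,f^2$ are defined for $v$ and $w$ in convex open sets $O_1\supset U_1$ and $O_2\supset U_2$, and are differentiable in $x$. They and their first $x$-derivatives are bounded and Lipschitz in $(t,x,v,w)$. Moreover $h(\cdot,i)\in C_b^3(\R^n)$.
\item[\textbf{(A2)}] There is $c_0>0$ such that $a:=\sigma\sigma^\top\ge c_0I_n$.
\end{enumerate}
Either factor of $U$ may be a single point. Under (A1) and (A2), Lemma \ref{pde}(a) provides a classical solution $V$ of the Bellman system
\begin{equation}\label{hjb}
V_t+\min_{u\in U}\Big\{f+b\cdot V_x+\tfrac12a:V_{xx}\Big\}+\sum_{j\in I}q_{ij}V(t,x,j)=0,\qquad V(T,\cdot)=h.
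\end{equation}
The part of the Bellman Hamiltonian that depends on $w$ is
\[
L(t,x,w,i)=f^2+b^2\cdot V_x+\tfrac12a:V_{xx}.
\]
\begin{enumerate}
\item[\textbf{(A3)}] There is $c_1>0$ such that $L(t,x,w,i)-c_1|w|^2$ is convex in $w\in O_2$ for all $(t,x,i)$.
\end{enumerate}

\begin{remark}\label{check}
Assumption (A3) holds, whatever $V$ is, if $b^2$ and $a$ are affine in $w$ and $f^2-c_1|w|^2$ is convex in $w$. This criterion places no restriction on $T$ or on the shape of the data in $x$.
\end{remark}

\section{Weak Stochastic Maximum Principle}

The Hamiltonian is $H=H^1+H^2$, where
\[
H^1(t,x,v,i,p)=b^1\cdot p-f^1,\qquad H^2(t,x,w,i,p,q)=b^2\cdot p+\sigma:q-f^2.
\]
For an admissible control $\bar u=(\bar v,\bar w)$ with state $\bar x$, the adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
d\bar p(t)&=-H_x(t,\bar x(t),\bar u(t),\alpha(t-),\bar p(t),\bar q(t))\,dt+\bar q(t)\,dW(t)+\sum_{i\ne j}\bar s_{ij}(t)\,dQ_{ij}(t),\\
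\bar p(T)&=-h_x(\bar x(T),\alpha(T)).
\end{aligned}\right.
\end{equation}
It has a unique square integrable solution \cite[Section 5.2]{LZ}, and we call $(\bar x,\bar u,\bar p,\bar q,\bar s)$ an admissible 5-tuple. Below, $\partial$ is Clarke's generalized gradient \cite{Clarke} and $N_C$ is the normal cone of a convex set $C$. We usually omit the time and regime arguments. Relations between processes hold $dt\otimes\mathbb P$-almost everywhere.

\begin{theorem}\label{main}
(Necessary and Sufficient SMP) Assume \textbf{(A1)--(A3)} and let $(\bar x,\bar u,\bar p,\bar q,\bar s)$ be an admissible 5-tuple. Then $\bar u$ is optimal for Problem (S) if and only if
\begin{gather}
H^1(\bar x,\bar v,\bar p)=\max_{v\in U_1}H^1(\bar x,v,\bar p),\label{condv}\\
0\in\partial_w(-H^2)(\bar x,\bar w,\bar p,\bar q)+N_{U_2}(\bar w).\label{condw}
\end{gather}
In that case $\bar p=-V_x(\bar x)$ and $\bar q=-V_{xx}(\bar x)\sigma(\bar x,\bar w)$.
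\end{theorem}

\begin{theorem}\label{weak}
(Weak SMP without Concavity in the State) In the setting of Theorem \ref{main}, suppose also that $U_1$ is convex and that $v\mapsto H^1(\bar x,v,\bar p)$ is concave on $O_1$. Then $\bar u$ is optimal if and only if
\begin{equation}\label{condu}
0\in\partial_u(-H)(\bar x,\bar u,\bar p,\bar q)+N_U(\bar u).
\end{equation}
\end{theorem}

\begin{theorem}\label{sharp}
(Sharpness of the Exponent) For each $\beta>2$ there is a problem with $n=2$, one regime and $U_1$ a point, which has the following properties. Assumptions \textbf{(A1)} and \textbf{(A2)} hold, $b=0$, $a=I_2$, and $f-\frac1{2\beta}|w|^\beta$ is convex in $w$. Some admissible control maximizes $H$, and hence satisfies \eqref{condu}, but is not optimal.
\end{theorem}

\section{Examples}

\subsection{Examples: Scope of the Theorems}

\begin{example}(Nonconvex costs with regime switching)
Let $m=n$, $U_1=\{-1,1\}^n$, $U_2=[1,3]^n$, and
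\begin{gather*}
dx=\theta(\alpha)v\,dt+\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_n})\,dW,\\
f=f_0(x,\alpha)+\sum_{l=1}^n\big\{c(\alpha)(w_l-2)^2+|w_l-2|\big\}.
\end{gather*}
Here $\theta(i),c(i)>0$, and $f_0(\cdot,i)$ and $h(\cdot,i)$ are arbitrary functions in $C_b^3$. Remark \ref{check} applies. Hence a control is optimal exactly when, for every $l$,
\[
\bar v_l\bar p_l=|\bar p_l|,\qquad
\frac{\bar q_{ll}}{2\sqrt{\bar w_l}}\in2c(\alpha)(\bar w_l-2)+\partial|\cdot|(\bar w_l-2)+N_{[1,3]}(\bar w_l).
\]
The resulting forward equation has a drift that is discontinuous in $\bar p$ and a diffusion coefficient that depends on $\bar q$. In general $H$ is concave neither in $x$ nor in $w$.
\end{example}

\begin{example}(Degenerate noise)
Let $dx=v\,dt$, $x_0=0$, $U_1=[-1,1]$, $f=0$ and $h(x)=\cos x$. The control $\bar v=0$ has $\bar p=0$ and satisfies \eqref{condv} and \eqref{condu}, yet it maximizes $J$. Thus (A2) cannot be dropped.
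\end{example}

\subsection{Example: Proof of Theorem \ref{sharp}}

\noindent\emph{The data.} Take $T=1$, $b=0$, $h=0$ and $U_2=\{w\in\R^4:|w|\le\frac12\}$. Let $W=(W^0,\dots,W^4)$ consist of five planar Brownian motions, and put
\[
\sigma(w)=\big(\sqrt{1-|w|^2}\,I_2,\ w_1I_2,\dots,w_4I_2\big),\qquad |w|<\tfrac34.
\]
Then $a=I_2$. For $j\ge0$ let $t_j=1-2^{-j}$ and $r_j=\frac14\,2^{-2j/(\beta-2)}$. On $[t_j,t_{j+1})$ set
\[
r(t)=r_j\sin\big(2^{j+1}\pi(t-t_j)\big),\qquad \nu(t)=\nu_*2^j/r_j,
\]
where the constant $\nu_*$ is chosen below. Let $\Phi(x)=(\cos x_1,\sin x_1,\cos x_2,\sin x_2)$. Choose $\chi\in C_c^\infty(\R^4\setminus\{0\};\R^4)$ with $\chi(w)=w$ for $\frac12\le|w|\le3$, and define
\[
f(t,x,w)=\frac{|w|^\beta}{\beta}+c\,r^\beta\,\chi(w/r)\cdot\Phi(\nu x).
\]
The last term is taken to be zero where $r=0$ and at $t=1$. Its Hessian in $w$ is bounded by $Cc|w|^{\beta-2}$. For a small $c>0$, independent of $\nu_*$, the function $f-\frac1{2\beta}|w|^\beta$ is therefore convex in $w$. It vanishes at $w=0$ together with its gradient, so $w=0$ is the only optimal control.

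On $(t_j,t_{j+1})$ the derivatives of $f_x$ in $t$, $x$ and $w$ are bounded by $C(\nu_*)r_j^{\beta-2}4^j$, which is bounded in $j$. Also $f$ and $f_x$ are continuous in $t$, and $f_t$ is bounded. Hence (A1) holds.

\medskip\noindent\emph{The extremal.} For $t<1$ put
\[
R(t)=c\int_t^1\nu r^\beta\,dt',\qquad \eta=\frac{r^{\beta-2}}{2c\nu R}.
\]
On $[t_j,t_{j+1})$ we have $R\ge c'\nu_*r_j^{\beta-1}$ for some $c'>0$, so $\eta\le C\nu_*^{-2}$. For large $\nu_*$ the equation
\begin{equation}\label{vartheta}
\vartheta=1+\eta(t)\big(\vartheta^{2\beta-2}+2c^2\big)
\end{equation}
has a smallest root $\vartheta(t)\in[1,2]$.

For an angle $\varphi$ write $e=(\cos\varphi,\sin\varphi)$ and $e^\perp=(-\sin\varphi,\cos\varphi)$. The columns of $D\Phi$ are orthonormal and orthogonal to $\Phi$, so $z=-(D\Phi)(\nu x)e$ is a unit vector orthogonal to $\Phi(\nu x)$. At $\bar w=\vartheta rz\in U_2$ we find
\[
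f_x=-c\nu r^\beta\vartheta e,\qquad \zeta:=f_w=r^{\beta-1}\big(\vartheta^{\beta-1}z+c\Phi(\nu x)\big),\qquad |\zeta|^2=r^{2\beta-2}\big(\vartheta^{2\beta-2}+2c^2\big).
\]
Consider the system
\[
d\bar x=\sigma(\bar w)\,dW,\qquad d\varphi=\frac1R\sum_{l=1}^4\zeta_l\,e^\perp\cdot dW^l,\qquad \bar x(0)=x_0,\quad\varphi(0)=0.
\]
Its coefficients are Lipschitz in $(\bar x,\varphi)$, uniformly on compact subintervals of $[0,1)$. It thus defines an admissible control $\bar w$. By It\^o's formula and \eqref{vartheta}, the process $\bar p=Re$ satisfies
\[
d\bar p=\Big(R'-\frac{|\zeta|^2}{2R}\Big)e\,dt+\sum_{l=1}^4\zeta_l\,e^\perp(e^\perp)^\top dW^l=f_x\,dt+\bar q\,dW,
\]
with $\bar q$ bounded and $\bar p(1)=0$. So $(\bar p,\bar q)$ solves \eqref{adj}. The Hamiltonian equals $\zeta\cdot w-f(t,\bar x,w)$, which is concave in $w$ and stationary at $\bar w$. Hence $\bar w$ maximizes it. Since $\bar w\ne0$ almost everywhere, $\bar w$ is not optimal.\qed

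\begin{remark}
Along this control $H_{xx}=0$, so Peng's second adjoint process vanishes. The control therefore satisfies Peng's maximum condition as well.
\end{remark}

\section{Preliminary Results}

From now on (A1)--(A3) are in force, and $C$ is a constant whose value may change from line to line.

\subsection{The Value Function}

Let $\mathcal L$ be the class of Borel functions $\phi$ such that
\[
\|\phi\|_{(p)}:=\sup_{z\in\R^n}\|\phi\|_{L^p([0,T]\times B_1(z))}<\infty\quad\text{for every }p<\infty.
\]
Put $\psi(x)=\max_{v\in U_1}H^1(x,v,-V_x(x))$ and let $v^*(x)$ be a Borel maximizer. Let $w^*(x)$ be the minimizer of $L(x,\cdot)$ on $U_2$, and write $\sigma^*(x)=\sigma(x,w^*(x))$ and $a^*=\sigma^*\sigma^{*\top}$. Define the vectors
\begin{align*}
\Lambda(x,v,p,S)&=H^1_x(x,v,p)-S\,b^1(x,v),\\
\Theta_l(x,w)&=f^2_{x_l}+b^2_{x_l}\cdot V_x+(V_{xx}b^2)_l+\tfrac12a_{x_l}:V_{xx},\qquad 1\le l\le n.
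\end{align*}

\begin{lemma}\label{pde}
(a) Under (A1) and (A2), the system \eqref{hjb} has a solution for which $V,V_t,V_x,V_{xx}$ are bounded and uniformly H\"older continuous.

(b) Suppose that (A3) holds as well. Then $V_{tx},V_{xxx},\sigma^*_x\in\mathcal L$, the function $V_{xx}$ is uniformly $\frac12$-H\"older in $x$, and $w^*$ is uniformly continuous. There is $\mathfrak m\in\mathcal L$ with $\mathfrak m\ge1+|V_{xxx}|$ such that, for almost every $t$ and all $x,x',i$,
\begin{equation}\label{maxfn}
|V_{xx}(x)-V_{xx}(x')|+|w^*(x)-w^*(x')|\le|x-x'|\big(\mathfrak m(x)+\mathfrak m(x')\big).
\end{equation}
For almost every $(t,x)$ and every $v$ attaining the maximum $\psi(x)$,
\begin{equation}\label{gradpde}
V_{tx}+\tfrac12a^*:\nabla^2V_x+\sum_jq_{ij}V_x(t,x,j)=\Lambda(x,v,-V_x,V_{xx})-\Theta(x,w^*).
\end{equation}
\end{lemma}

The proof is given in the Appendix.

\begin{lemma}\label{verif}
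An admissible control $(v,w)$ with state $x$ is optimal if and only if $H^1(x,v,-V_x(x))=\psi(x)$ and $w=w^*(x)$.
\end{lemma}

\begin{proof}
Let $G(x,u)=\psi(x)-H^1(x,v,-V_x(x))+L(x,w)-L(x,w^*(x))\ge0$. It\^o's formula and \eqref{hjb} give
\[
J(u)=V(0,x_0,i_0)+E\int_0^TG(x(t),u(t))\,dt.
\]
The function $G$ is bounded and uniformly continuous in $(t,x)$, uniformly in $u$. On each interval of a partition of $[0,T]$, use the value of $(v^*,w^*)$ at the left endpoint. The integral term then tends to zero with the mesh. Thus $\inf J=V(0,x_0,i_0)$, and optimality is equivalent to $G=0$.
\end{proof}

\subsection{Change of Measure and the Adjoint Error}

Fix an admissible 5-tuple and write $\bar\sigma=\sigma(\bar x,\bar w)$. For a matrix $\varsigma$ of full row rank let $\varsigma^+=\varsigma^\top(\varsigma\varsigma^\top)^{-1}$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the whole path of $\alpha$. The process $\bar\sigma^+b(\bar x,\bar u)$ is bounded. Girsanov's theorem gives a probability $\tilde{\mathbb P}\sim\mathbb P$ under which
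\[
\tilde W=W+\int_0^\cdot\bar\sigma^+b(\bar x,\bar u)\,dt
\]
is a Brownian motion for both $\{\mathcal F_t\}$ and $\{\mathcal H_t\}$. The $Q_{ij}$ remain $\{\mathcal F_t\}$-martingales, and $d\bar x=\bar\sigma\,d\tilde W$.

Let $dX=\varsigma\,d\tilde W$, where $\varsigma$ is previsible and bounded and $\varsigma\varsigma^\top\ge\frac12c_0I_n$. Krylov's estimate \cite[Chapter 2]{Kr80} bounds the conditional expectation of $\int|\phi(t,X(t))|\,dt$ by $C\|\phi\|_{L^{n+1}}$. Cover $\R^n$ by unit cubes, and use the Cauchy--Schwarz inequality and the Gaussian bound on the probability of reaching a distant cube. This yields
\begin{equation}\label{krylov}
\tilde E\Big[\int_r^{r'}|\phi(t,X(t))|\,dt\,\Big|\,\mathcal H_r\Big]\le C\|\phi\|_{(4n+4)}\sqrt{r'-r}.
\end{equation}
In particular $X$ spends no time in Lebesgue null sets. It\^o's formula holds for $V_x(X)$ by \cite[Section 2.10]{Kr80}, applied between the jumps of $\alpha$.

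We write $\mathcal DY$ for the drift of $Y$, so that $Y-\int\mathcal DY\,dt$ is a local $(\{\mathcal F_t\},\tilde{\mathbb P})$-martingale. Set
\[
\Delta=\bar p+V_x(\bar x),\qquad Z=\bar q+V_{xx}(\bar x)\bar\sigma.
\]
Then $\Delta(T)=0$, and $Z$ is the Brownian integrand of $\Delta$. The linear equation \eqref{adj} has bounded coefficients, source and terminal value. Its conditional $L^2$ estimate shows that $\bar p$, and hence $\Delta$, is bounded.

\begin{lemma}\label{drifts}
Let $X$ be as above and let $v$ be any process attaining the maximum $\psi(X)$. Then
\begin{align}
\mathcal D\bar p&=-\Lambda(\bar x,\bar v,\bar p,V_{xx}(\bar x))+\Theta(\bar x,\bar w)+O(|\Delta|+|Z|),\label{driftp}\\
\mathcal DV_x(X)&=\Lambda(X,v,-V_x(X),V_{xx}(X))-\Theta(X,w^*(X))+O\big(\mathfrak m(X)|\varsigma-\sigma^*(X)|\big).\label{driftV}
\end{align}
\end{lemma}

\begin{proof}
We have $\mathcal D\bar p=-H_x-\bar q\bar\sigma^+b$. In $H^2_x$ and in the last term substitute $\bar p=\Delta-V_x$ and $\bar q=Z-V_{xx}\bar\sigma$. Since $\sigma_{x_l}:V_{xx}\sigma=\frac12a_{x_l}:V_{xx}$ and $\bar\sigma\bar\sigma^+=I_n$, we obtain \eqref{driftp}. Formula \eqref{driftV} follows from It\^o's formula and \eqref{gradpde}, with remainder $\frac12(\varsigma\varsigma^\top-a^*):\nabla^2V_x$.
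\end{proof}

\begin{lemma}\label{wlemma}
Condition \eqref{condw} implies $|\bar w-w^*(\bar x)|\le C(|\Delta|+|Z|)$. Conversely, \eqref{condw} holds if $\Delta=0$, $Z=0$ and $\bar w=w^*(\bar x)$.
\end{lemma}

\begin{proof}
Up to a term independent of $w$,
\[
-H^2(w)=L(w)-\tfrac12(\sigma(w)-\bar\sigma):V_{xx}(\sigma(w)-\bar\sigma)-b^2(w)\cdot\Delta-\sigma(w):Z.
\]
The second term has Lipschitz constant $O(r)$ on the ball of radius $r$ about $\bar w$, so its generalized gradient at $\bar w$ is $\{0\}$. This gives the converse. If \eqref{condw} holds, the sum rule provides $\zeta\in\partial L(\bar w)+N_{U_2}(\bar w)$ with $|\zeta|\le C(|\Delta|+|Z|)$. By (A3),
\[
0\ge L(w^*)-L(\bar w)\ge\zeta\cdot(w^*-\bar w)+c_1|w^*-\bar w|^2.\qedhere
\]
\end{proof}

\subsection{A Reference Diffusion}\label{reference}

Fix $0\le t_0<t_1\le T$ with $\delta=t_1-t_0\le1$, and an event $A\in\mathcal F_{t_0}$ of positive probability. Denote by $\E$ the expectation under $\tilde{\mathbb P}(\,\cdot\,|A)$, and by $\|\cdot\|_p$ the corresponding norms. Let $\tilde\sigma$ be a mollification of $\sigma^*$ in $x$, with radius at most one and so small that $\tilde\sigma\tilde\sigma^\top\ge\frac12c_0I_n$. From now on $X$ is the solution of
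\[
dX=\tilde\sigma(t,X,\alpha(t-))\,d\tilde W,\qquad X(t_0)=\bar x(t_0).
\]
\emph{No constant below depends on $t_0$, $t_1$, $A$ or the mollification radius.}

Fix a unit vector $e\in\R^n$. For $0<\tau\le t-t_0$ and $t\le t_1$ define
\[
B(t)=\int_{t_0}^t(\tilde\sigma^+e)\cdot d\tilde W,\qquad
\omega_\tau=\frac{B(t)-B(t-\tau)}\tau,\qquad
\gamma_\tau^2=\frac1\tau\int_{t-\tau}^t\|\tilde\sigma_x(r,X(r))\|_4^2\,dr.
\]
We have $d\langle B\rangle\le C\,dt$. Applying \eqref{krylov} to $|\tilde\sigma_x|^4$ gives
\begin{equation}\label{gamma}
\int_{t_0+\tau}^{t_1}\gamma_\tau^2\,dt\le C,\qquad \sqrt\tau\,\gamma_\tau\le C\tau^{1/4}.
\end{equation}

Let $\mathcal J$ be the Jacobian flow of $X$ with $\mathcal J(t-\tau)=I_n$. By \eqref{krylov} and Khasminskii's lemma, each exponential moment of $\int|\tilde\sigma_x|^2dr$ is bounded by a constant. For large $C$ the process $|\mathcal J|^8\exp(-C\int|\tilde\sigma_x|^2dr)$ is a supermartingale. The Cauchy--Schwarz inequality gives $\|\mathcal J(r)\|_4\le C$, and It\^o's isometry then gives
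\begin{equation}\label{jac}
\|\mathcal J(r)-I_n\|_2\le C\sqrt\tau\,\gamma_\tau,\qquad t-\tau\le r\le t.
\end{equation}

Let $\phi$ be an $\mathcal H_{t-\tau}$-measurable random function, bounded in $C_b^1(\R^n)$, and let $\chi$ be bounded and deterministic. The Bismut--Elworthy--Li formula \cite{EL} reads
\begin{equation}\label{BEL}
\E\Big[\phi(X(t))\int_{t-\tau}^t\chi\,(\tilde\sigma^+\mathcal Je)\cdot d\tilde W\Big]=\Big(\int_{t-\tau}^t\chi\,dr\Big)\,\E\big[\nabla\phi(X(t))\cdot\mathcal J(t)e\big].
\end{equation}
Indeed, given $\mathcal H_{t-\tau}$, the equation for $X$ has deterministic coefficients. The Malliavin derivative of $X(t)$ at time $r$ is $\mathcal J(t)\mathcal J(r)^{-1}\tilde\sigma(r)$, and \eqref{BEL} is the duality formula \cite[Chapters 1 and 2]{Nualart}.

Taking $\chi=1/\tau$ and using \eqref{gamma} and \eqref{jac}, we get
\begin{equation}\label{ibp}
\big|\E\,\partial_e\phi(X(t))-\E[\phi(X(t))\omega_\tau]\big|\le C\big(\gamma_\tau\|\phi\|_\infty+\tau^{1/4}\operatorname{Lip}\phi\big).
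\end{equation}
By mollification, \eqref{ibp} extends to bounded Lipschitz $\phi$ for which $\partial_e\phi$ is continuous.

\subsection{A Multiscale Inequality for Convex Functions}

Let $N\ge16$ and $\tau_j=2^{-j}$. Fix $t\in[t_0+\tau_N,t_1]$ and let $j_0$ be the least $j\ge0$ with $\tau_j\le t-t_0$. Write $\omega_j=\omega_{\tau_j}$ and $\gamma_j=\gamma_{\tau_j}$. For a sequence indexed by $j_0\le j\le N$, the symbol $|\cdot|$ denotes its Euclidean norm. The point of the next lemma is that the scales add up in this norm rather than in $\ell^1$.

\begin{lemma}\label{multi}
Let $Y$ be an adapted process with values in a compact convex subset $\mathcal C$ of a Euclidean space. Let $\Psi(y)=\Psi(X(t),\alpha(t),y)$ be Borel, bounded by $A_0$, and convex and $A_1$-Lipschitz in $y\in\mathcal C$. Put $d_j=\tau_j^{-1/2}\|Y(t)-Y(t-\tau_j)\|_2$. Then
\[
\big|\E[\Psi(Y(t))(\omega_N-\omega_{j_0})]\big|\le C\big(A_0|\gamma|+A_1\sqrt{\log N}\,|d|\big).
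\]
\end{lemma}

\begin{proof}
We use several times the elementary implication
\begin{equation}\label{orth}
|\E[U_i\cdot U_j]|\le2^{-|i-j|/2}(z_i^2+z_j^2)\ \text{ for all }i,j\quad\Longrightarrow\quad\Big\|\sum_jU_j\Big\|_2\le C|z|.
\end{equation}
Sums over $j$ run from $j_0$ to $N-1$. The $\sigma$-fields $\G_j=\mathcal H_{t-\tau_j}\vee\sigma(X(t))$, $j\ge j_0$, increase with $j$, and the random function $\Psi$ is measurable for each of them. Write
\[
Y=Y(t),\qquad Y_j=Y(t-\tau_j),\qquad \bar Y_j=\E[Y|\G_j].
\]
Both $\|Y-\bar Y_j\|_2$ and $\|\bar Y_j-Y_j\|_2$ are at most $\sqrt{\tau_j}\,d_j$.

Let $\mu_j=\omega_{j+1}-\omega_j=\int_{t-\tau_j}^t\chi_j\,dB$. Here $\chi_j$ equals $-1/\tau_j$ on the first half of the interval and $1/\tau_j$ on the second half. With $\mathcal J$ started at $t-\tau_j$, set
\[
n_j=\int_{t-\tau_j}^t\chi_j\,\big(\tilde\sigma^+(I_n-\mathcal J)e\big)\cdot d\tilde W.
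\]
Since $\int\chi_j=0$, formula \eqref{BEL} gives the first relation below. The other two follow from \eqref{jac}, It\^o's isometry and \eqref{orth}:
\begin{equation}\label{bridge}
\E[\mu_j|\G_j]=\E[n_j|\G_j],\qquad\|n_j\|_2\le C\gamma_j,\qquad\Big\|\sum_jn_j\Big\|_2\le C|\gamma|.
\end{equation}

Extend $\Psi$ to the whole space by infimal convolution with $A_1|\cdot|$, and let $\zeta$ be its subgradient of least norm at $Y$. Then $|\zeta|\le A_1$ and
\[
R_j:=\Psi(\bar Y_j)-\Psi(Y)+\zeta\cdot(Y-\bar Y_j)\in\big[0,\,2A_1|Y-\bar Y_j|\big].
\]
We have the decomposition
\begin{equation}\label{four}
\Psi(Y)\sum_j\mu_j=\sum_j\Psi(\bar Y_j)\mu_j+\zeta\cdot\sum_j(Y-Y_j)\mu_j-\zeta\cdot\sum_j(\bar Y_j-Y_j)\mu_j-\sum_jR_j\mu_j.
\end{equation}

\medskip\noindent\emph{First sum.} By \eqref{bridge} its expectation is $\sum_j\E[\Psi(\bar Y_j)n_j]$. Replacing $\Psi(\bar Y_j)$ by $\Psi(Y)$ costs at most $CA_1\sum_j\sqrt{\tau_j}\gamma_jd_j\le CA_1|d|$, by \eqref{gamma}. What remains is bounded by $CA_0|\gamma|$.

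\medskip\noindent\emph{Second sum.} Summation by parts gives
\[
\sum_j(Y-Y_j)\mu_j=(Y-Y_N)\omega_N-(Y-Y_{j_0})\omega_{j_0}+\sum_jU_j,\qquad U_j=(Y_{j+1}-Y_j)\omega_{j+1}.
\]
The two boundary terms have $L^1$ norm at most $C|d|$. Each $U_j$ is the stochastic integral over $[t-\tau_{j+1},t]$ of the adapted integrand $(Y_{j+1}-Y_j)/\tau_{j+1}$ against $B$. For $i\le j$, It\^o's isometry gives
\[
|\E[U_i\cdot U_j]|\le C\sqrt{\tau_j/\tau_i}\,(d_i+d_{i+1})(d_j+d_{j+1}).
\]
By \eqref{orth}, the second sum has $L^1$ norm at most $C|d|$.

\medskip\noindent\emph{Third sum.} Put $\eta_j=\tau_j^{-1/2}(\bar Y_j-Y_j)$ and $\hat\mu_j=\sqrt{\tau_j}\mu_j$. Then $\eta_j$ is $\G_j$-measurable and $\|\eta_j\|_2\le d_j$. For $l\ge0$ let
\[
\xi_{j,l}=\E[\hat\mu_j|\G_{j+l+1}]-\E[\hat\mu_j|\G_{j+l}].
\]
The variable $\hat\mu_j$ differs from a $\G_{j+l}$-measurable one by $\sqrt{\tau_j}\int_{t-\tau_{j+l}}^t\chi_j\,dB$, whose quadratic variation is at most $C2^{-l}$. Hence
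\[
\hat\mu_j=\E[\hat\mu_j|\G_j]+\sum_{l\ge0}\xi_{j,l}\ \text{ in }L^2,\qquad\|\xi_{j,l}\|_p\le C\sqrt p\,2^{-l/2}\quad(p\ge2).
\]
The choice $p=\log N$ gives $\|\max_j|\xi_{j,l}|\|_2\le C\sqrt{\log N}\,2^{-l/2}$. For fixed $l$, the $\eta_j\xi_{j,l}$ are martingale differences in $j$. By Davis' inequality,
\[
\Big\|\sum_j\eta_j\xi_{j,l}\Big\|_1\le C\,\E\Big[\max_j|\xi_{j,l}|\Big(\sum_j|\eta_j|^2\Big)^{1/2}\Big]\le C\sqrt{\log N}\,2^{-l/2}|d|.
\]
Also $\sum_j\|\eta_j\E[\hat\mu_j|\G_j]\|_1\le C\sum_j\sqrt{\tau_j}\gamma_jd_j\le C|d|$. Summing over $l$, we see that the third sum has $L^1$ norm at most $C\sqrt{\log N}\,|d|$.

\medskip\noindent\emph{Fourth sum.} The $\hat\mu_j$ have uniform Gaussian tails. So there is $\rho\le C\sqrt{\log N}$ with $\|(|\hat\mu_j|-\rho)^+\|_2\le1/N$ for all $j$. As $R_j\ge0$,
\[
\sum_j\E[R_j|\mu_j|]\le\rho\sum_j\tau_j^{-1/2}\E R_j+2A_1|d|.
\]
Jensen's inequality given $\G_j$ yields $\E\Psi(\bar Y_j)\le\E\Psi(Y)$, that is, $\E R_j\le\E[\zeta\cdot(Y-\bar Y_j)]$. For $i\le j$ we have $\E[(Y-\bar Y_i)\cdot(Y-\bar Y_j)]=\|Y-\bar Y_j\|_2^2\le\tau_jd_j^2$. Therefore, by \eqref{orth},
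\[
\sum_j\tau_j^{-1/2}\E R_j\le A_1\Big\|\sum_j\tau_j^{-1/2}(Y-\bar Y_j)\Big\|_2\le CA_1|d|.
\]
Taking expectations in \eqref{four} completes the proof.
\end{proof}

\subsection{An Averaging Estimate}

For a process $Y$ on $[t_0,t_1]$ define the seminorm
\[
\Nn(Y)^2=\sup_{0<\tau<\delta}\frac1\tau\,\E\int_{t_0+\tau}^{t_1}|Y(t)-Y(t-\tau)|^2dt.
\]
If $S$ is an interval, possibly random, then
\begin{equation}\label{cut}
\Nn(Y1_S)^2\le\Nn(Y)^2+2\|Y\|_\infty^2.
\end{equation}
Indeed, the set of $t$ for which exactly one of $t$ and $t-\tau$ lies in $S$ has measure at most $2\tau$.

Fix $R_0>0$. For $y=(\xi,\pi)\in\R^{2n}$ with $|y|\le R_0$, let
\[
K(x,y,v)=H^1\big(x+\xi,v,\pi-V_x(x)\big)+C_*|y|^2.
\]
By (A1) we can choose $C_*$ so that $K$ is convex in $y$. It is also uniformly Lipschitz in $y$. Its gradient in $x$ is
\begin{equation}\label{Kx}
K_x(x,y,v)=\Lambda\big(x+\xi,v,\pi-V_x(x),V_{xx}(x)\big),
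\end{equation}
which is bounded and uniformly $\frac12$-H\"older in $x$.

\begin{lemma}\label{average}
Let $Y$ and $\lambda$ be progressively measurable, with values in $\R^{2n}$ and $\R^n$, and let $|Y|,|\lambda|\le\kappa\le R_0$. Let $v$ be a measurable $U_1$-valued process which maximizes $K(X,Y,\cdot)$ almost everywhere on $\{\lambda\neq0\}$. Put
\[
g=K_x(X,Y,v)-K_x(X,0,v^*(X)).
\]
Then for every $N\ge16$, with $C$ depending only on $R_0$ and the data,
\[
\Big|\E\int_{t_0}^{t_1}\lambda\cdot g\,dt\Big|\le C\kappa\Big\{2^{-N/8}+\sqrt{\delta N\log N}\,\big(\kappa+\Nn(Y)+\Nn(\lambda)\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Split the coordinates of $\pm\lambda$ into positive and negative parts. It then suffices to bound $\E\int\lambda\,g\cdot e\,dt$ from above, for a scalar process $0\le\lambda\le\kappa$ and a unit vector $e$. Let $\epsilon=2^{-N/2}$. Since $g$ is bounded, the times $t<t_0+\epsilon$ contribute at most $C\kappa\epsilon$. Fix $t\ge t_0+\epsilon$ at which the maximality assumption holds almost surely.

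\medskip\noindent\emph{Reduction to finite differences.} Write $D^\pm\phi(x)=\pm\epsilon^{-1}(\phi(x\pm\epsilon e)-\phi(x))$. Note that $\psi(x)=\max_vK(x,0,v)$, and let
\[
F(x,y)=\max_{v\in U_1}K(x,y,v)-\psi(x).
\]
This function is convex in $y$ and Lipschitz in $(x,y)$, and $F(x,0)=0$. A maximizer at $x$ is a competitor at $x\pm\epsilon e$. Hence, on $\{\lambda>0\}$,
\begin{gather*}
K_x(X,Y,v)\cdot e\le D^+F(X,Y)+D^+\psi(X)+C\sqrt\epsilon,\\
D^-\psi(X)-C\sqrt\epsilon\le K_x(X,0,v^*(X))\cdot e\le D^+\psi(X)+C\sqrt\epsilon,
\end{gather*}
and the second line holds everywhere. Thus $\eta:=D^+\psi-D^-\psi+2C\sqrt\epsilon$ is nonnegative, and
\begin{equation}\label{fd}
\lambda\,g\cdot e\le\lambda\,D^+F(X,Y)+\kappa\,\eta(X).
\end{equation}
Now $D^+\psi-D^-\psi=\partial_e\phi_0$, where
\[
\phi_0(x)=\int_0^1\big\{\psi(x+\theta\epsilon e)-\psi(x+(\theta-1)\epsilon e)\big\}\,d\theta.
\]
We have $|\phi_0|\le C\epsilon$ and $\operatorname{Lip}\phi_0\le C$. Inequality \eqref{ibp} with $\tau=\epsilon$, together with \eqref{gamma}, gives $\E\,\eta(X(t))\le C\epsilon^{1/4}$.

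\medskip\noindent\emph{Integration by parts.} Let $\hat Y=(Y,\lambda)$, with values in $\mathcal C=\{|y|\le\kappa\}\times[0,\kappa]$, and define $d_j$ from $\hat Y$ as in Lemma \ref{multi}. Put
\[
\bar F(x,y)=\int_0^1F(x+\theta\epsilon e,y)\,d\theta,\qquad\phi(x,y,l)=l\,\bar F(x,y).
\]
Then $\partial_e\phi=l\,D^+F$ and $|\phi|\le C\kappa^2$. The function $\phi$ is $C\kappa$-Lipschitz in all its variables, and $\partial_e\phi$ is $(C\kappa/\epsilon)$-Lipschitz in $(y,l)$. Replace $\hat Y(t)$ by $\hat Y(t-\tau_N)$, apply \eqref{ibp} with $\tau=\tau_N=\epsilon^2$, and then restore $\hat Y(t)$. Each replacement costs at most $C\kappa d_N$. Hence, at time $t$,
\begin{equation}\label{fine}
\E[\lambda D^+F(X,Y)]\le\E[\phi(X,\hat Y)\omega_N]+C\kappa\big(d_N+\kappa\gamma_N+\sqrt\epsilon\big).
\end{equation}

\medskip\noindent\emph{Passage to the coarsest scale.} Choose $c=C\kappa$ so that $\bar F+c\ge0$ on $\mathcal C$. The identity
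\[
2\phi=(\bar F+c+l)^2-\big\{(\bar F+c)^2+l^2+2cl\big\}
\]
writes $2\phi$ as a difference of two functions that are convex in $(y,l)\in\mathcal C$, bounded by $C\kappa^2$ and $C\kappa$-Lipschitz. Lemma \ref{multi} applies to each. Since $\tau_{j_0}\ge(t-t_0)/2$, we also have $\|\omega_{j_0}\|_2\le C(t-t_0)^{-1/2}$. Combining these facts with \eqref{fd} and \eqref{fine} gives
\[
\E[\lambda(t)g(t)\cdot e]\le C\kappa\Big\{\epsilon^{1/4}+\frac{\kappa}{\sqrt{t-t_0}}+\kappa|\gamma|+\sqrt{\log N}\,|d|\Big\}.
\]
Finally we integrate in $t$. The Cauchy--Schwarz inequality, \eqref{gamma} and the definition of $\Nn$ give $\int|\gamma|\,dt\le C\sqrt{\delta N}$ and $\int|d|\,dt\le C\sqrt{\delta N}\,\Nn(\hat Y)$. The lemma follows.
\end{proof}

\section{Proof of the Main Theorems}

\subsection{Proof of Theorem \ref{main}: Necessity}

Let $\bar u$ be optimal. By Lemma \ref{verif}, $\bar w=w^*(\bar x)$ and $\bar v$ attains the maximum $\psi(\bar x)$. Add \eqref{driftp} to \eqref{driftV}, the latter taken along $\bar x$ with $v=\bar v$. Since $\Lambda$ is Lipschitz in $p$, we get $|\mathcal D\Delta|\le C(|\Delta|+|Z|)$. The process $\Delta$ is bounded and $\Delta(T)=0$. It\^o's formula for $|\Delta|^2$ and Gronwall's inequality give $\Delta=0$ and $Z=0$. Then \eqref{condv} holds, and \eqref{condw} follows from Lemma \ref{wlemma}.

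\subsection{Proof of Theorem \ref{main}: Sufficiency}

Assume \eqref{condv} and \eqref{condw}, and set
\[
k(t)=\Big\|\sup_{t\le r\le T}|\Delta(r)|\Big\|_{L^\infty(\mathbb P)}.
\]
We shall find $c_*>0$ and $\ell_0\ge16$ with the following property. For all integers $\ell\ge\ell_0$ and all $t_1\in[0,T]$,
\begin{equation}\label{claim}
k(t_1)\le2^{-\ell-1}\quad\Longrightarrow\quad k\big((t_1-\delta_\ell)^+\big)\le2^{-\ell},\qquad\text{where }\delta_\ell=\frac{c_*}{\ell\log\ell}.
\end{equation}

This implies the theorem. Given $\ell_1\ge\ell_0$, choose $\ell_2$ with $\sum_{\ell=\ell_1}^{\ell_2}\delta_\ell\ge T$, which is possible because the series diverges. Start from $k(T)=0$ and apply \eqref{claim} with $\ell=\ell_2,\ell_2-1,\dots,\ell_1$. The result is $k(0)\le2^{-\ell_1}$. As $\ell_1$ is arbitrary, $\Delta=0$, and therefore $Z=0$. Lemma \ref{wlemma} gives $\bar w=w^*(\bar x)$, and \eqref{condv} says that $\bar v$ attains $\psi(\bar x)$. By Lemma \ref{verif}, $\bar u$ is optimal.

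We prove \eqref{claim} in four steps.

\medskip\noindent\emph{Step 1: localization.} Put
\[
\kappa=\max\big\{k((t_1-\delta_\ell)^+),\,2^{-\ell}\big\},\qquad N=16\ell,\qquad\varepsilon=2^{-\ell}+\delta_\ell^{1/4}+\sqrt{\delta_\ell N\log N}.
\]
Since $\delta_\ell N\log N\le32c_*$, we can make $\varepsilon$ as small as we wish by the choice of $c_*$ and $\ell_0$. We assume $\varepsilon\le1$. Fix $t_0\in[(t_1-\delta_\ell)^+,t_1)$ and a nonnull event $A\in\mathcal F_{t_0}$. Take $X$ from Section \ref{reference}, with the mollification so fine that $|\tilde\sigma-\sigma^*|\le\kappa$. Define
\[
\xi=\bar x-X,\qquad\pi^1=\bar p+V_x(X),\qquad\pi^2=V_x(X)-V_x(\bar x),
\]
so that $\Delta=\pi^1-\pi^2$. For a constant $M\ge1$ to be fixed in Step 4, let
\[
\varrho=t_1\wedge\inf\{t\ge t_0:|\xi(t)|=M\kappa\}.
\]
Constants that depend on $M$ are denoted by $C_M$.

Let $\mathbf Y$ be the process $(\xi,\pi^1,\pi^2)$ stopped at $\varrho$. Since $V_{xx}$ is bounded, $|\mathbf Y|\le\kappa'$, where $\kappa'=CM\kappa\ge2\kappa$. The process $\Gamma=\mathfrak m(\bar x)+\mathfrak m(X)$ satisfies
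\begin{equation}\label{Gamma}
\E\int_{t_0}^{t_1}\Gamma^2dt\le C\sqrt{\delta_\ell}\le C\varepsilon^2
\end{equation}
by \eqref{krylov}.

\medskip\noindent\emph{Step 2: the drift of $\mathbf Y$.} Let $Y^1=(\xi,\pi^1)$ and $Y^2=(\xi,\pi^2)$, both stopped at $\varrho$. Let $v^1=\bar v$ and $v^2=v^*(\bar x)$. Before time $\varrho$, up to terms independent of $v$,
\[
K(X,Y^1,v)=H^1(\bar x,v,\bar p),\qquad K(X,Y^2,v)=H^1(\bar x,v,-V_x(\bar x)).
\]
Thus $v^i$ maximizes $K(X,Y^i,\cdot)$ before $\varrho$, for $i=1,2$. Put
\[
g^i=K_x(X,Y^i,v^i)-K_x(X,0,v^*(X)).
\]

Apply \eqref{driftp}, and apply \eqref{driftV} along $\bar x$ and along $X$. By Lemma \ref{wlemma} and \eqref{maxfn}, before $\varrho$ each of the quantities
\[
\Theta(\bar x,\bar w)-\Theta(\bar x,w^*(\bar x)),\qquad\Theta(\bar x,w^*(\bar x))-\Theta(X,w^*(X)),\qquad V_{xx}(\bar x)-V_{xx}(X)
\]
is bounded by $C_M\Gamma(\kappa+|Z|)$. The remainders in Lemma \ref{drifts} obey the same bound. In view of \eqref{Kx}, the drift of $\mathbf Y$ is
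\[
\mathbf b=1_{\{t<\varrho\}}\big\{-(0,g^1,g^2)+\mathbf r\big\},\qquad|\mathbf r|\le C_M\Gamma(\kappa+|Z|).
\]

Let $\mathbf M$ be the local martingale part of $\mathbf Y$, started from zero at $t_0$, and put $\mathcal E^2=\E\,\operatorname{tr}[\mathbf M](t_1)$. Then $\E\int_{t_0}^\varrho|Z|^2dt\le2\mathcal E^2$. The $g^i$ and $\mathbf Y$ are bounded. It\^o's formula for $|\mathbf Y|^2$, localization and Young's inequality therefore show that $\mathcal E<\infty$ and $\E\int|\mathbf b|\,dt<\infty$.

Apply Lemma \ref{average} to $g^1$ and $g^2$, with the bound $\kappa'$, with $R_0=CM\max\{k(0),1\}$, and with test processes cut off at $\varrho$. Use \eqref{cut} and $2^{-N/8}\le\varepsilon\kappa$, and estimate the term $\mathbf r$ by \eqref{Gamma}. For every progressively measurable $\R^{3n}$-valued process $\lambda$ with $|\lambda|\le\kappa'$, we obtain
\begin{equation}\label{test}
\Big|\E\int_{t_0}^{t_1}\lambda\cdot\mathbf b\,dt\Big|\le C_M\,\varepsilon\kappa\big(\kappa+\mathcal E+\Nn(\mathbf Y)+\Nn(\lambda)\big).
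\end{equation}

\medskip\noindent\emph{Step 3: energy estimate.} It\^o's formula gives
\begin{equation}\label{en1}
\mathcal E^2\le\kappa'^2+2\Big|\E\int_{t_0}^{t_1}\mathbf Y\cdot\mathbf b\,dt\Big|.
\end{equation}
It also gives
\begin{align*}
\E|\mathbf Y(t+\tau)-\mathbf Y(t)|^2={}&\E\,\operatorname{tr}\big([\mathbf M](t+\tau)-[\mathbf M](t)\big)\\
&+2\int_0^\tau\E\big[(\mathbf Y(t+r)-\mathbf Y(t))\cdot\mathbf b(t+r)\big]\,dr.
\end{align*}
Integrate this over $t\in[t_0,t_1-\tau]$ and divide by $\tau$. We find
\begin{equation}\label{en2}
\Nn(\mathbf Y)^2\le\mathcal E^2+4\sup_{0<r<\tau<\delta}\Big|\E\int_{t_0}^{t_1}\lambda_{r,\tau}\cdot\mathbf b\,dt\Big|,
\end{equation}
where
\[
\lambda_{r,\tau}(t)=\tfrac12\big(\mathbf Y(t)-\mathbf Y(t-r)\big)1_{[t_0+r,\,t_1-\tau+r)}(t).
\]
Since $|\lambda_{r,\tau}|\le\kappa'$, inequality \eqref{en2} shows first that $D:=\max\{\kappa',\mathcal E,\Nn(\mathbf Y)\}$ is finite. The argument for \eqref{cut} gives $\Nn(\lambda_{r,\tau})^2\le\Nn(\mathbf Y)^2+2\kappa'^2\le3D^2$. Inserting \eqref{test} into \eqref{en1} and \eqref{en2} yields $D^2\le\kappa'^2+C_M\varepsilon\kappa D$, so $D\le C_M\kappa$. Consequently
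\begin{equation}\label{test2}
\Big|\E\int_{t_0}^{t_1}\lambda\cdot\mathbf b\,dt\Big|\le C_M\varepsilon\kappa^2\qquad\text{whenever }|\lambda|\le\kappa'\text{ and }\Nn(\lambda)\le2D.
\end{equation}

\medskip\noindent\emph{Step 4: removal of the stopping time.} In \eqref{test2} take $\lambda=(0,\Delta,-\Delta)$, stopped at $\varrho$. It\^o's formula for $|\Delta|^2$ gives
\[
\E\int_{t_0}^\varrho|Z|^2dt\le(1+C_M\varepsilon)\kappa^2.
\]
By Lemma \ref{wlemma} and \eqref{maxfn}, the integrand of the martingale $\xi$ satisfies
\[
|\bar\sigma-\tilde\sigma(X)|\le C(\kappa+|Z|+\Gamma|\xi|).
\]
Together with \eqref{Gamma}, this gives
\[
M^2\kappa^2\,\tilde{\mathbb P}(\varrho<t_1\mid A)\le\E|\xi(\varrho)|^2\le(C_2+C_M\varepsilon)\kappa^2,
\]
where $C_2\ge1$ does not depend on $M$. Fix $M^2=8C_2$. For small $\varepsilon$ the probability is then at most $\frac14$.

Next take $\lambda=\kappa(0,e,-e)$ in \eqref{test2}, for an arbitrary unit vector $e$. For small $\varepsilon$ it follows that
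\[
|\E\Delta(t_0)|\le\E|\Delta(\varrho)|+C_M\varepsilon\kappa\le k(t_1)+\tfrac14\kappa+\tfrac14\kappa.
\]
These smallness requirements on $\varepsilon$ determine $c_*$ and $\ell_0$.

The event $A\in\mathcal F_{t_0}$ was arbitrary, so $|\Delta(t_0)|\le k(t_1)+\kappa/2$ almost surely. The time $t_0$ was arbitrary too, and $\Delta$ is right continuous. Hence
\[
k\big((t_1-\delta_\ell)^+\big)\le2^{-\ell-1}+\tfrac12\max\big\{k((t_1-\delta_\ell)^+),\,2^{-\ell}\big\},
\]
which proves \eqref{claim}.\qed

\subsection{Proof of Theorem \ref{weak}}

The Hamiltonian is the sum of a function of $v$ and a function of $w$. Therefore $\partial_u(-H)=\partial_v(-H^1)\times\partial_w(-H^2)$, and also $N_U=N_{U_1}\times N_{U_2}$. Thus \eqref{condu} consists of \eqref{condw} and the inclusion $0\in\partial_v(-H^1)+N_{U_1}(\bar v)$. By concavity, this inclusion is equivalent to \eqref{condv}. Theorem \ref{main} completes the proof.\qed

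\section{Conclusion}

Under (A1)--(A3), the first order adjoint process decides global optimality for regime-switching problems with controlled drift and diffusion. Uniform ellipticity and strong convexity in the volatility control take the place of joint concavity of the Hamiltonian and convexity of the terminal cost. The examples show that ellipticity cannot be removed and that no power greater than two can replace the square in (A3). We have not treated unbounded data, or costs that couple the two components of the control.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{pde}}

(a) We use the Evans--Krylov theorem with H\"older coefficients; see \cite{Kr87,Wang} and \cite[Chapter XIV]{Lieberman}. It provides $\theta\in(0,1)$ with the following property. Suppose that $a_u,b_u,f_u$ are bounded in the parabolic H\"older space $C^\theta$, uniformly in $u$, that $a_u\ge c_0I_n$, and that $h\in C^{2+\theta}$. Then the equation
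\[
\phi_t+\inf_u\big\{\tfrac12a_u:\phi_{xx}+b_u\cdot\phi_x+f_u\big\}=0,\qquad\phi(T)=h,
\]
has a unique solution in the parabolic space $C^{2+\theta}$, and $\|\phi\|_{2+\theta}\le C(\|h\|_{2+\theta}+\sup_u\|f_u\|_\theta)$.

Start from $V^0=0$. Define $V^{l+1}$ by solving \eqref{hjb} in each regime, with the coupling term evaluated at $V^l$. The maximum principle gives
\[
\|V^{l+1}(t)-V^l(t)\|_\infty\le C\int_t^T\|V^l(r)-V^{l-1}(r)\|_\infty\,dr,
\]
so the sequence converges uniformly. By interpolation,
\[
\|V^{l+1}\|_{2+\theta}\le C+\tfrac12\|V^l\|_{2+\theta}+C\|V^l\|_\infty.
\]
The sequence is thus bounded in $C^{2+\theta}$, and its limit solves \eqref{hjb}.

\medskip
(b) Let $w,w'$ minimize on $U_2$ two functions $L,L'$ with the convexity property (A3). Then
\[
2c_1|w-w'|^2\le(L-L')(w')-(L-L')(w).
\]
Hence $w^*$ is uniformly continuous in $(t,x)$. The $x$-derivatives of the data are Lipschitz in $w$, so the same inequality gives
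\begin{equation}\label{wlip}
|w^*(x)-w^*(x')|\le C\big(|x-x'|+|V_{xx}(x)-V_{xx}(x')|\big).
\end{equation}

For a unit vector $e$ let $\phi=\epsilon^{-1}(V(\cdot+\epsilon e)-V)$. By (a), $\phi$ and $\phi_x$ are bounded uniformly in $\epsilon$. For every $w$,
\[
\epsilon^{-1}\big(L(x+\epsilon e,w)-L(x,w)\big)=\tfrac12a(x,w):\phi_{xx}+O(1).
\]
The difference quotient of $\min_wL$ lies between the values of this expression at $w^*(x+\epsilon e)$ and at $w^*(x)$. The function $\psi$ is Lipschitz in $x$. It follows from \eqref{hjb} that
\[
\big|\phi_t+\tfrac12a^*:\phi_{xx}\big|\le C+o(1)|\phi_{xx}|\qquad(\epsilon\to0),
\]
uniformly in $(t,x)$.

The matrix $a^*$ is bounded, uniformly elliptic and uniformly continuous. The $L^p$ estimate for linear parabolic equations \cite[Theorem IV.9.1]{LSU}, applied after a spatial cutoff, reads
\[
\|\phi_t\|_{(p)}+\|\phi_{xx}\|_{(p)}\le C_p\Big(\big\|\phi_t+\tfrac12a^*:\phi_{xx}\big\|_{(p)}+\|\phi\|_\infty+\|\phi_x\|_\infty+\|\phi(T)\|_{C^2_b}\Big).
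\]
Absorbing the small term and letting $\epsilon\to0$ gives $V_{tx},V_{xxx}\in\mathcal L$. The parabolic Sobolev embedding with $p>2(n+2)$ shows that $V_{xx}$ is $\frac12$-H\"older in $x$. By \eqref{wlip}, $\sigma^*_x\in\mathcal L$.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator in $x$, over balls of radius at most two. A continuous Sobolev function $\phi$ satisfies
\[
|\phi(x)-\phi(x')|\le C|x-x'|\big(\mathcal M|\nabla\phi|(x)+\mathcal M|\nabla\phi|(x')\big)\qquad\text{for }|x-x'|\le1;
\]
see \cite{CDL}. Since $V_{xx}$ is bounded, \eqref{maxfn} holds with $\mathfrak m=C\sum_i(1+|V_{xxx}|+\mathcal M|V_{xxx}|)$. This function belongs to $\mathcal L$ by the maximal inequality.

Finally, for almost every $(t,x)$ the functions $V_{xx}$, $\psi$ and $\min_wL$ are differentiable in $x$, since they lie in $W^{1,p}_{\rm loc}$ with $p>n$ for almost every $t$. At such a point let $v$ attain $\psi(x)$. The nonnegative functions
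\[
\psi(\cdot)-H^1(\cdot,v,-V_x(\cdot))\qquad\text{and}\qquad L(\cdot,w^*(x))-\min_wL(\cdot,w)
\]
vanish at $x$, and so do their gradients. Differentiating the equation $V_t+\min_wL-\psi+\sum_jq_{ij}V(t,x,j)=0$ now gives \eqref{gradpde}.\qed

\end{document}
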